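# Sharp Asymptotic Minimax Bounds for Minimum Variance Portfolios in the Gaussian Single Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The single index model is used to build portfolios of many assets from short samples. We determine how well this can be done when returns are Gaussian, the index is observed and the parameters are unrestricted. The loss is the relative excess of the true variance of an estimated portfolio over the minimum variance. With $N$ assets and $n$ days, put $c=N/n$. If $n,N\to\infty$ and $\ln N=o(n)$, the minimax expected loss is asymptotic to $c/(1+2\sqrt c)$, and a corresponding lower bound holds in finite samples. For small $c$, the model therefore gives no first-order worst-case gain over the sample covariance matrix. Without short selling, if $c\to\infty$ and $(\ln N)^3=o(n)$, the minimax expected loss is asymptotic to $Kc/(2\ln c)$, where $K=\max_{s>0}s^2/(1+se^{s+1})\approx0.1217$. In this regime, plug-in portfolios based on maximum likelihood or on scale-constrained minimum pseudodistance estimators have worst-case loss at least of order $c$, with or without short selling.

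**Keywords:** minimax lower bounds; minimum variance portfolio; pseudodistances; single index model

## 1. Introduction

Markets change quickly, so portfolios must often be estimated from few days relative to the number of assets. Sharpe's single index model [1] addresses this by describing the covariance matrix of $N$ assets with $2N+1$ parameters. Toma and Fulga [2] estimate these parameters robustly, using minimum pseudodistance regression for each asset, and insert the estimates in the portfolio problem. Their motivation is that the model removes the need for very large samples. Their theorems, however, concern one regression at a time.

We ask how good the resulting portfolio is, and how much any other method could improve it.

Without a model, the answer for the classical method is known. For Gaussian returns and $n>N+1$, the minimum variance portfolio of the sample covariance matrix has expected relative excess variance

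$$\frac{N-1}{n-N-1},\tag{1}$$

whatever the true covariance matrix (see Frahm and Memmel [3]).

For factor models, the closest work is that of Goldberg, Papanicolaou and Shkolnik [4]. They consider one latent factor, with $n$ fixed, $N\to\infty$ and the dispersion of the betas bounded away from zero. They show that the plug-in portfolio behaves poorly, and they correct it by shrinking the betas toward a constant, an idea going back to Vasicek [5]. Donoho and Ghorbani [6] find optimal orthogonally equivariant estimators of spiked covariance matrices, under a loss that controls portfolio performance. Ding, Li and Zheng [7] study when the variance of an estimated portfolio can approach the minimum in statistical factor models.

For portfolios without short selling, the form of the optimum for known parameters is described in [8,9]. The regularizing effect of the constraint is studied in [10], and additive risk bounds are given in [11].

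To our knowledge, none of these works determines the minimax relative risk over all portfolio rules and all single index models. In this paper we find it asymptotically, including the constant, for Gaussian returns. With short selling, the least favorable betas have a dispersion that tends to zero, a case outside the assumptions of [4]. For fixed $n$ and $N$, the lower bound is explicit.

Section 2 fixes the model and the loss. Section 3 defines the portfolio rules and states the results with their growth conditions. Section 4 evaluates the bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2. The Single Index Model

On each day $j=1,\dots,n$, we observe the index return $X_{Mj}$ and the vector $X_j$ of asset returns

$$X_{ij}=\alpha_i+\beta_iX_{Mj}+\sigma_iZ_{ij},\qquad i=1,\dots,N.\tag{2}$$

The variables $X_{Mj}\sim\mathcal N(\mu_M,\sigma_M^2)$ and $Z_{ij}\sim\mathcal N(0,1)$ are all independent. We write $\vartheta$ for the collection of parameters, which is restricted only by $\sigma_i,\sigma_M>0$.

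With $D:=\mathrm{diag}(\sigma_i^2)$ and $\Sigma:=\sigma_M^2\beta\beta^T+D$, a portfolio $w$ has variance

$$S(w):=w^T\Sigma w=\sigma_M^2(\beta^Tw)^2+w^TDw.$$

Let $\mathbf 1$ be the vector of ones, and put

$$W:=\{w:\mathbf 1^Tw=1\},\qquad W_+:=\{w\in W:w\ge0\}.$$

Denote by $S^*$ and $S_+^*$ the minima of $S$ on these sets. The second corresponds to the left endpoint of the efficient frontiers in [2], Section 4.2.

A portfolio rule $\widehat w$ is any measurable function of the data. The minimax excess risks are

$$\mathcal E(n,N):=\inf_{\widehat w\in W}\sup_\vartheta\frac{E\,S(\widehat w)}{S^*}-1,\qquad \mathcal E_+(n,N):=\inf_{\widehat w\in W_+}\sup_\vartheta\frac{E\,S(\widehat w)}{S_+^*}-1.\tag{3}$$

Throughout, $c:=N/n$, $|\cdot|$ is the Euclidean norm and $x_+:=\max(x,0)$, taken coordinatewise for vectors. We also put

$$F(c):=\frac{c}{1+2\sqrt c}=\max_{x\ge0}\frac{cx}{x^2+x+c},\qquad K:=\max_{s>0}\frac{s^2}{1+se^{s+1}}.\tag{4}$$

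The first maximum is attained at $x=\sqrt c$ and the second at $s\approx1.189$.

## 3. Minimax Bounds and Optimal Portfolios

### 3.1. Definitions of the Portfolios

*Two-stage rules.* Fix $\varepsilon\in(0,1/4)$ and reserve the last $n_2:=\lceil\varepsilon n\rceil$ days. From the first $n_1:=n-n_2$ days, compute the least squares slopes $\widehat\beta_i$ and the unbiased residual variances $\widehat\sigma_i^2$. Put $\widehat D:=\mathrm{diag}(\widehat\sigma_i^2)$ and

$$\mathcal L:=W\cap\mathrm{span}\{\widehat D^{-1}\mathbf 1,\ \widehat D^{-1}\widehat\beta\}.$$

Let $\mathcal C$ be the cone of vectors with coordinates

$$w_i=\widehat\sigma_i^{-2}\,(\lambda_0+\lambda_1\widehat\beta_i+\lambda_2\widehat\sigma_i)_+,\qquad(\lambda_0,\lambda_1,\lambda_2)\in\mathbb R^3,\tag{5}$$

and let $\mathcal V:=W_+\cap(\mathcal C+\mathcal C)$.

The two-stage rules minimize the sample variance of the portfolio return over the reserved days. The minimization is over $\mathcal L$ when short selling is allowed, and over $\mathcal V$ when it is not. Moving along $\mathcal L$ plays the role of the beta shrinkage of [4,5]. For $\lambda_2=0$, (5) is the threshold form of [8].

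*Plug-in rules.* For $\gamma>0$, the minimum pseudodistance estimator of [2] for asset $i$ maximizes

$$\frac1n\sum_{j=1}^n\sigma^{-\gamma/(\gamma+1)}\exp\Big(-\frac{\gamma}{2\sigma^2}(X_{ij}-\alpha-\beta X_{Mj})^2\Big).\tag{6}$$

This criterion is unbounded as $\sigma\to0$ along a line through a data point, so the scale has to be restricted (compare [12]). We maximize over $\sigma\ge\widetilde\sigma_i/2$, where

$$\widetilde\sigma_i:=\min_{\alpha,\beta}\operatorname{med}_j|X_{ij}-\alpha-\beta X_{Mj}|\,/\,\Phi^{-1}(3/4),$$

and we break ties lexicographically. For $\gamma=0$ we use maximum likelihood.

The plug-in rule minimizes $S$ with these estimates in place of $\beta_i,\sigma_i$. For $\sigma_M$ it may use any positive function $\widehat\sigma_M$ of the index returns, such as the median absolute deviation used in [2].

### 3.2. Portfolios with Short Selling

**Theorem 1.** *(a) Let $n\ge1$, $N\ge3$ and $c':=(N-2)/n$. Then*

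$$\mathcal E(n,N)\ge F(c').$$

*More precisely, fix $\bar\beta\ne0$ and consider the submodel in which $\alpha=0$, $\mu_M=0$, $\sigma_i=\sigma_M=1$ and $\beta=\bar\beta\mathbf 1+\delta$, with $\mathbf 1^T\delta=0$ and $|\delta|^2=\sqrt{c'}$. On this submodel, every rule has worst-case excess risk at least*

$$\frac{N\bar\beta^2}{N\bar\beta^2+1+\sqrt{c'}}\,F(c').\tag{7}$$

*(b) If $n,N\to\infty$ and $\ln N=o(n)$, then*

$$\mathcal E(n,N)=(1+o(1))\,\frac{c}{1+2\sqrt c}.$$

*The two-stage rule on $\mathcal L$ attains this value up to a factor $1+O(\varepsilon)+o(1)$.*

Part (b) covers $c\to0$, bounded $c$ and $c\to\infty$.

**Remark 1.** *By part (a) and (1), when $N\to\infty$ the excess risk can tend to zero uniformly if and only if $N/n\to0$. In that case $\mathcal E(n,N)\sim N/n$. The sample covariance portfolio, which uses neither the model nor the index, is then asymptotically minimax within the single index model.*

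### 3.3. Portfolios without Short Selling

**Theorem 2.** *If $c\to\infty$ and $(\ln N)^3=o(n)$, then*

$$\mathcal E_+(n,N)=(1+o(1))\,\frac{Kc}{2\ln c}.$$

*The two-stage rule on $\mathcal V$ attains this value up to a factor $1+O(\varepsilon)+o(1)$. The lower bound needs only $n\to\infty$ and $c\to\infty$, and it holds even if the betas are known to be nonnegative.*

In the least favorable market, about 8.6% of the assets have beta zero. The others have a positive beta of order $(n\ln c)^{-1/2}$. With known parameters, one holds only the first group and avoids index risk. From data, every sufficiently diversified portfolio also contains a substantial share of the second group.

### 3.4. Plug-in Portfolios Using Minimum Pseudodistance Estimators

Let $\tau_\gamma:=(\gamma+1)^3/(2\gamma+1)^{3/2}$ be the asymptotic variance factor of the slope obtained in [2].

**Theorem 3.** *Fix $\gamma\ge0$, and suppose that $c\to\infty$ and $\ln N=o(n)$.*

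*(a) The plug-in rule on $W$ has worst-case excess risk at least $(1/4-o(1))\,\tau_\gamma c$.*

*(b) The plug-in rule on $W_+$ has worst-case excess risk at least $(\kappa-o(1))\,\tau_\gamma c$, for an absolute constant $\kappa>0$.*

## 4. Applications

### 4.1. Sample Sizes Required by the Model

The empirical study in [2] uses $N=50$ assets and windows of $n=63$ days. At these sizes, with short selling, Theorem 1(a) gives $\mathcal E\ge0.277$.

The betas responsible are not extreme. In (7), take $\bar\beta=1$, so that the betas have mean one and cross-sectional standard deviation about $0.13$. For every rule, there is such a market in which the expected variance exceeds the minimum by more than 26%.

For 100 assets, a guarantee of at most 5% expected excess variance requires $n\ge1258$ days. By (1), the sample covariance matrix gives the same guarantee with 2081 days. Reducing the number of covariance parameters from 5050 to 201 thus saves less than 40% of the sample.

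### 4.2. Room for Improving the Plug-in Method

Table 1 collects the results for many assets.

**Table 1.** Worst-case excess risk, to leading order, when $c\to\infty$ and $(\ln N)^3=o(n)$.

| Constraint | Plug-in rule | Best possible rule |
|---|---|---|
| Short selling allowed | at least $\tau_\gamma c/4$ | $\sqrt c/2$ |
| No short selling | at least $\kappa\tau_\gamma c$ | $Kc/(2\ln c)$ |

Each row is measured against its own optimum. In this relative sense, forbidding short sales makes the problem harder. This is compatible with the additive bounds of [11], because the minimum variance in the least favorable market is very small.

## 5. Conclusions

In the Gaussian single index model, uniformly near-optimal portfolios with short selling require many more days than assets. When assets greatly outnumber days, and under the stated growth conditions, the order $c$ of plug-in rules can be lowered to $\sqrt c$ with short selling and to $c/\ln c$ without it. No rule can do better than the constants in Theorems 1 and 2.

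The lower bounds use uncontaminated data, so they also hold over any contamination neighborhood that contains the model. The rules attaining them use least squares and are not robust. We have not determined whether robust rules can attain the same constants. The results are worst-case statements, and further information about the betas may allow smaller risk.

## Appendix A. Proof of the Results

We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|$ for the operator norm.

**Lemma A1.** *Let $Y_1,\dots,Y_L$ be possibly dependent random matrices of dimension at most 6, such that each $\nu Y_l$ is Wishart with $\nu$ degrees of freedom and identity scale. Put*

$$\Delta:=\max_l\max(\|Y_l-I\|,\|Y_l^{-1}-I\|).$$

*If $L\ge2$ and $\ln L=o(\nu)$, then $\|\Delta\|_q=O(\sqrt{\ln L/\nu})$ for every fixed $q$. Moreover, for an absolute constant $C_0$, eventually $P(\Delta>C_0\sqrt{\ln L/\nu})\le1/L$.*

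**Proof.** Let $r:=\lceil q+\ln L\rceil=o(\nu)$. Bernstein's inequality, applied to each entry, bounds the $L^{2r}$ norm of $\|Y_l-I\|$ by $C\sqrt{r/\nu}$.

In dimension $k$, each diagonal entry of $Y_l^{-1}$ is distributed as $\nu/\chi^2_{\nu-k+1}$. Since $E(\chi_f^2)^{-p}=\prod_{h=1}^p(f-2h)^{-1}$, the variable $\|Y_l^{-1}\|\le\operatorname{tr}Y_l^{-1}$ is bounded in $L^{2r}$.

The identity $Y_l^{-1}-I=Y_l^{-1}(I-Y_l)$ and the Cauchy–Schwarz inequality give

$$\|\Delta\|_r\le C(2L)^{1/r}\sqrt{r/\nu}\le C'\sqrt{r/\nu}.$$

This proves the first claim. The second follows from Markov's inequality for $\Delta^r$, with $q=1$. $\square$

For the two-stage rules, normal regression theory gives

$$\sigma_M(\widehat\beta_i-\beta_i)=\sigma_iz_i/\sqrt m,\tag{A1}$$

where $z\sim\mathcal N(0,I_N)$, $m\sim\chi^2_{n_1-1}$ and $\widehat D$ are mutually independent. In the upper bounds we put

$$\Delta:=\max_i\max(\widehat\sigma_i^2/\sigma_i^2,\ \sigma_i^2/\widehat\sigma_i^2)-1,$$

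to which Lemma A1 applies with $L=N$. Also, $n_1/m\to1$ in every $L^q$. Error terms in the upper bounds may depend on $\varepsilon$, but never on $\vartheta$.

**Proof of Theorem 1(a).** Put $x:=\sqrt{c'}$. Every $w\in W$ can be written as $\mathbf 1/N-\bar\beta h$ with $h\perp\mathbf 1$. In the submodel,

$$S(w)=\frac1N+\bar\beta^2\,[\,|h|^2+(1-\delta^Th)^2\,].$$

For any vector $d$,

$$\min_h\,[\,|h|^2+(1-d^Th)^2\,]=\frac1{1+|d|^2},\tag{A2}$$

and the minimizer is proportional to $d$. Hence $S^*=1/N+\bar\beta^2/(1+x)$.

Take $\delta=\sqrt x\,U$, with $U$ uniform on the unit sphere of $\mathbf 1^\perp$. Let $T$ be the projection of $\sum_jX_{Mj}X_j$ on $\mathbf 1^\perp$. The posterior density of $U$ is proportional to $\exp(\sqrt x\,T^Tu)$.

Put $k:=\sqrt x\,|T|$. The posterior mean of $U$ is $A\,T/|T|$, where $A\in[0,1)$ is the mean of a variable $\xi\in(-1,1)$ with density proportional to $e^{k\xi}(1-\xi^2)^{(N-4)/2}$. Integrating the derivative of $e^{k\xi}(1-\xi^2)^{(N-2)/2}$ over $(-1,1)$ gives

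$$(N-2)A=k\,E(1-\xi^2\mid\text{data})\le k(1-A^2).$$

This is a classical bound for ratios of Bessel functions [13].

Next, $E(kA)=\sqrt x\,E(T^TU)=x\,E\sum_jX_{Mj}^2=nx$. With $q:=EA^2$, Jensen's inequality yields

$$nx\ge(N-2)\,E\frac{A^2}{1-A^2}\ge(N-2)\frac q{1-q},\qquad\text{so}\qquad q\le\frac x{x+c'}.$$

Let $h$ be any function of the data. Conditionally on the data, replacing $\delta$ by its posterior mean can only decrease the expectation of $(1-\delta^Th)^2$. By (A2) and Jensen's inequality,

$$E[\,|h|^2+(1-\delta^Th)^2\,]\ge E\frac1{1+xA^2}\ge\frac{x+c'}{x^2+x+c'}=\frac{1+F(c')}{1+x}.$$

The prior average of $E\,S(\widehat w)-S^*$ is therefore at least $\bar\beta^2F(c')/(1+x)$. Dividing by $S^*$ gives (7). Letting $\bar\beta\to\infty$ gives $\mathcal E\ge F(c')$. $\square$

**Proof of Theorem 1(b).** Since $F(c')\sim F(c)$, only the upper bound remains.

*Step 1: the reserved days.* Condition on the first $n_1$ days. Almost surely $\mathcal L$ is a line $\{w_0-\lambda u:\lambda\in\mathbb R\}$, where we choose $w_0$ to minimize $S$ on $\mathcal L$. Then $w_0^T\Sigma u=0$, so $w_0^TX_j$ and $u^TX_j$ are independent normal variables.

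The selected $\widehat\lambda$ is the least squares slope of the first of these on the second. Hence $S(u)E\widehat\lambda^2=S(w_0)E(1/\chi^2_{n_2-1})$, and

$$E(S(\widehat w)\mid\text{first }n_1\text{ days})=\Big(1+\frac1{n_2-3}\Big)\min_{\mathcal L}S.\tag{A3}$$

*Step 2: replacing $D$ by $\widehat D$.* Let $\widetilde S(w):=\sigma_M^2(\beta^Tw)^2+w^T\widehat Dw$. The forms $S$ and $\widetilde S$ agree within a factor $1+\Delta$.

Let $w^*$ and $\widetilde w$ minimize $S$ and $\widetilde S$ on $W$, and let $w'$ minimize $\widetilde S$ on $\mathcal L$. Put $G:=\widetilde S(w')/\widetilde S(\widetilde w)-1$. For $w\in W$ we have $S(w)-S^*=S(w-w^*)$, and similarly for $\widetilde S$. Consequently,

$$S(w'-\widetilde w)\le(1+\Delta)^2GS^*.$$

For $d:=\widetilde w-w^*$, the first-order conditions of the two problems give

$$S(d)=d^T(D-\widehat D)\widetilde w\le\Delta\sqrt{S(d)S(\widetilde w)}.$$

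Since $S(\widetilde w)\le(1+\Delta)^2S^*$, the triangle inequality for $\sqrt S$ gives

$$\min_{\mathcal L}S/S^*-1\le(1+\Delta)^2(\sqrt G+\Delta)^2.\tag{A4}$$

*Step 3: bounding $G$.* Condition on $m$ and $\widehat D$. Let $a$ be the unit vector along $\widehat D^{-1/2}\mathbf 1$, and write

$$\sigma_M\widehat D^{-1/2}\beta=b_0a+\delta,\qquad\delta\perp a,\qquad x:=|\delta|^2.$$

Let $y$ be the projection of $\sigma_M\widehat D^{-1/2}\widehat\beta$ on $a^\perp$. By (A1), $y$ has mean $\delta$ and covariance at most $\omega I$, where $\omega:=(1+\Delta)/m$.

Use the coordinates $|\widehat D^{-1/2}\mathbf 1|\,\widehat D^{1/2}w$. Then $W$ becomes $\{a+u:u\perp a\}$, the line $\mathcal L$ becomes $a+\mathbb Ry$, and $\widetilde S$ is proportional to $1+|u|^2+(b_0+\delta^Tu)^2$. By (A2), its minima on $W$ and on $\mathcal L$ are

$$1+\frac{b_0^2}{1+x}\qquad\text{and}\qquad1+\frac{b_0^2}{1+(\delta^Ty)^2/|y|^2}.$$

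If $x=0$, then $G=0$. Otherwise, put $A:=\delta^Ty/\sqrt x$ and $B:=|y|^2-A^2$. We obtain

$$G\le\frac{1+x}{1+xA^2/(A^2+B)}-1=\frac{xB}{B+(1+x)A^2}\le x.$$

We have $EB\le N\omega$, and Chebyshev's inequality gives $P(A<(1-\varepsilon)\sqrt x)\le\omega/(\varepsilon^2x)$. Outside this event,

$$G\le(1-\varepsilon)^{-2}\frac{xB}{B+x+x^2},$$

and the right side is concave and increasing in $B$. By (4),

$$E(G\mid m,\widehat D)\le(1-\varepsilon)^{-2}F(N\omega)+\omega/\varepsilon^2.$$

Now use $F(N\omega)\le\max(1,n\omega)F(c)$ and $(\sqrt G+\Delta)^2\le(1+\varepsilon)G+(1+1/\varepsilon)\Delta^2$. By (A3), (A4) and Lemma A1, the excess risk is at most

$$\Big(\frac{1+\varepsilon}{(1-\varepsilon)^3}+o(1)\Big)F(c)+O\Big(\frac{\ln N}n\Big).$$

Since $F(c)\ge\min(c,1)/3$, the last term is $o(F(c))$. Letting $\varepsilon\to0$ completes the proof. $\square$

The next lemma produces the constant $K$ in the upper bound of Theorem 2.

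**Lemma A2.** *For each $\varepsilon\in(0,1)$, there is a constant $C$ with the following property. Suppose that $t\ge C$, $t^2\max_i|r_i-1|\le1/C$ and $Ne^{-t^2/2}\ge t^9$. Let $\xi\in\mathbb R^N$ satisfy*

$$|\xi_+|^2\ge(1+\varepsilon)KN/t^2.$$

*Put $v_i:=(\xi_i+r_iz_i-t)_+$, where $z\sim\mathcal N(0,I_N)$. Then, with probability at least $1-Ct^{-5}$,*

$$\xi^Tv>0\qquad\text{and}\qquad\xi^Tv\ge t^{-5}\,(Ne^{-t^2/2})^{1/2}\,|v|.$$

**Proof.** Constants below depend only on $\varepsilon$.

*Step 1: the mean.* The function

$$H(y):=E(z_1-y)_+=\int_y^\infty(1-\Phi(u))\,du$$

is convex and log-concave, and $H(y)\sim\Phi'(y)/y^2$ as $y\to\infty$. Define

$$g_i(s):=r_i\,H\big((t-s/t)/r_i\big)/H(t),$$

so that $Ev_i=H(t)g_i(t\xi_i)$. As $t\to\infty$ and $t^2|r_i-1|\to0$, we have $g_i(s)\to e^s$ uniformly on compact sets.

For $C$ large, log-concavity gives

$$g_i(s)\le2e^{-|s|/2}\qquad(s\le0).\tag{A5}$$

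Convexity gives $g_i(s)\ge s\,(g_i(L)-g_i(0))/L\ge s/K$ for $s\ge L$, where $L$ is a large absolute constant.

By the definition of $K$, and because $se^{s+1}\ge-1$, we have $se^{s+1}\ge s_+^2/K-1$ for all real $s$. Use uniform convergence on $[-L,L]$ and the two tail bounds outside this interval. For $L$ and $C$ large, we get

$$e\,s\,g_i(s)\ge s_+^2/K-1-\varepsilon/2\qquad\text{for all }s\in\mathbb R.$$

Summing at $s=t\xi_i$ yields

$$M:=E\,\xi^Tv\ge\frac{\varepsilon NH(t)}{2et}\ge\frac{Ne^{-t^2/2}}{C_1t^3}.\tag{A6}$$

*Step 2: the fluctuations.* By (A5), the coordinates with $\xi_i\le0$ contribute $O(NH(t)/t)=O(M)$ to $\sum_i|\xi_i|Ev_i$. This gives the first bound below. Splitting the coordinates at $t\xi_i=1$ gives the second:

$$\sum_i|\xi_i|\,Ev_i\le C_2M,\qquad\sum_iEv_i\le C_2tM.\tag{A7}$$

We also have $\operatorname{Var}v_i\le C_3\min(1,Ev_i)$. Indeed, $\operatorname{Var}v_i\le r_i^2$ always, and $Ev_i\ge r_iH(0)$ when $\xi_i\ge t$. When $\xi_i<t$, use the fact that $H\le1-\Phi$ on $[0,\infty)$, which gives

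$$E(z_1-y)_+^2=2\int_y^\infty H(u)\,du\le2H(y)\qquad(y\ge0).$$

Since $Ev_i\le|\xi_i|+r_i$, it follows from (A7) that $E|v|^2\le C_4tM$.

Next, $\xi_i^2\operatorname{Var}v_i$ is bounded by a constant times

- $H(t)/t^2$ if $\xi_i\le0$, by (A5);
- $t\,\xi_iEv_i$ if $0<\xi_i\le2t$;
- $\xi_iEv_i$ if $\xi_i>2t$, because then $Ev_i\ge\xi_i/2$.

Thus $\operatorname{Var}(\xi^Tv)\le C_5tM$. By the inequalities of Chebyshev and Markov, both $\xi^Tv\ge M/2$ and $|v|^2\le t^6M$ hold, except with probability $O(t/M+t^{-5})=O(t^{-5})$. On that event, $\xi^Tv/|v|\ge\sqrt M/(2t^3)$, and (A6) gives the claim. $\square$

**Proof of Theorem 2: lower bound.** Let $s$ attain the maximum defining $K$, and put

$$t:=\sqrt{2\ln c},\qquad\pi:=\frac1{1+se^{s+1}},\qquad\lambda:=\frac{s+1}{t\sqrt n}.$$

Take $\alpha=0$, $\mu_M=0$, $\sigma_i=\sigma_M=1$ and $\beta_i=\lambda B_i$. The $B_i\in\{0,1\}$ are independent, with $P(B_i=0)=\pi$. Equal weights on the assets with $B_i=0$ show that $1/S_+^*\ge(\pi-o_P(1))N$.

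Let $m:=\sum_jX_{Mj}^2$ and $\theta:=\lambda\sqrt m$. Then $\theta t\to s+1$ and $\theta\to0$ in probability. Given $B$ and the index returns,

$$y_i:=m^{-1/2}\sum_jX_{Mj}X_{ij}\sim\mathcal N(\theta B_i,1).$$

Given the data, the $B_i$ are independent, and $p_i:=P(B_i=1\mid\text{data})$ satisfies

$$\frac{p_i}{1-p_i}=se^{s+1}\exp(\theta y_i-\theta^2/2).$$

Let $J:=\{i:y_i<-t\}$. Then $E|J|\le Ne^{-t^2/2}=n$, and $p_i\ge s/(s+1)-o_P(1)$ uniformly over $i\notin J$.

Consider any rule $\widehat w\in W_+$. On the event $|\widehat w|>\lambda$, we have $S(\widehat w)\ge\lambda^2$. On its complement,

$$\sum_{i\in J}\widehat w_i\le\lambda|J|^{1/2}=O_P(1/t),$$

and $\sum_i\widehat w_i(B_i-p_i)$ has conditional mean zero and conditional variance at most $\lambda^2\to0$. Since the weights are nonnegative, $\widehat w^TB\ge s/(s+1)-o_P(1)$ on this complement. In both cases,

$$\frac{S(\widehat w)}{S_+^*}\ge(1-o_P(1))\,\pi N\lambda^2\frac{s^2}{(s+1)^2}=(1-o_P(1))\frac{Kc}{2\ln c}.$$

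The ratio is nonnegative, so the same asymptotic bound holds for its expectation under the prior, and hence for the supremum over $\vartheta$. $\square$

**Proof of Theorem 2: upper bound.**

*Step 1: the reserved days.* The support of a vector in $\mathcal C$ is cut out of the $N$ points $(\widehat\beta_i,\widehat\sigma_i)$ by a half-plane. There are at most $N^2$ such supports. Therefore $\mathcal V$ lies in a union of at most $N^4$ subspaces of dimension at most 6. It is compact, because $\mathcal C$ is a finite union of polyhedral cones.

Condition on the first $n_1$ days. Apply Lemma A1 to the sample covariance matrix of the reserved days, restricted to each subspace and written in a $\Sigma$-orthonormal basis. If $\Delta'$ is the resulting maximal deviation, then $S(\widehat w)\le(1+\Delta')^2\min_{\mathcal V}S$. Thus

$$E\,S(\widehat w)\le(1+o(1))\,E\min_{\mathcal V}S.\tag{A8}$$

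It remains to find a good element of $\mathcal V$, and this element may depend on $\vartheta$.

*Step 2: a starting portfolio.* Let $w^*$ minimize $S$ on $W_+$. Let $w^0$ minimize

$$\check S(w):=\sigma_M^2(\widehat\beta^Tw)^2+w^T\widehat Dw$$

on $W_+$. By the Kuhn–Tucker conditions, $w^0$ has the form (5) with $\lambda_2=0$, so $w^0\in\mathcal V$. From (A1), with a standard normal variable $z_0$,

$$\check S(w^0)\le\check S(w^*)\le2(1+\Delta)(1+z_0^2/m)\,S_+^*,$$

$$S(w^0)\le2(1+\Delta)(1+|z|^2/m)\,\check S(w^0).$$

Consequently,

$$\|\check S(w^0)/S_+^*\|_2=O(1),\qquad\|S(w^0)/S_+^*\|_2=O(c).\tag{A9}$$

*Step 3: two hedging positions.* Put

$$t^2:=2(1-\varepsilon)\ln c,\qquad R:=\frac{1+2\varepsilon}{1-2\varepsilon}\cdot\frac{Kc}{t^2},\qquad\rho:=\sqrt{RS_+^*}.$$

For each sign $\eta\in\{-1,1\}$, we have

$$\rho\le\sum_iw_i^*(\rho-\eta\sigma_M\beta_i)_++\eta\sigma_M\beta^Tw^*.$$

The Cauchy–Schwarz inequality then gives

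$$\sum_i\sigma_i^{-2}(\rho-\eta\sigma_M\beta_i)_+^2\ge R-1.\tag{A10}$$

Consider the event that $(1-2\varepsilon)n\le m\le2n$ and $\Delta\le2C_0\sqrt{\ln N/n}$. Its complement has probability $O(1/n+1/N)=O(t^{-5})$. Condition on values of $m$ and $\widehat D$ in this event, and set

$$\xi_i:=\sqrt m\,(\rho-\eta\sigma_M\beta_i)/\widehat\sigma_i,\qquad r_i:=\sigma_i/\widehat\sigma_i.$$

The hypotheses of Lemma A2 eventually hold, for three reasons:

- $t^2\max_i|r_i-1|\to0$, because $(\ln N)^3=o(n)$;
- $Ne^{-t^2/2}=nc^\varepsilon$;
- $|\xi_+|^2\ge m(R-1)/(1+\Delta)\ge(1+\varepsilon)KN/t^2$, by (A10).

By (A1), we may apply the lemma to

$$v_i=\big(\sqrt m\,(\rho-\eta\sigma_M\widehat\beta_i)/\widehat\sigma_i-t\big)_+.$$

The vector $u^\eta:=\widehat D^{-1/2}v$ belongs to $\mathcal C$. Define $\ell_\eta(w):=\rho\,\mathbf 1^Tw-\eta\sigma_M\beta^Tw$, so that $\xi^Tv=\sqrt m\,\ell_\eta(u^\eta)$. We obtain an event $\mathcal A$, of probability $1-O(t^{-5})$, on which $\Delta\le1$ and, for both signs,

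$$\ell_\eta(u^\eta)>0,\qquad\ell_\eta(u^\eta)\ge c^{\varepsilon/3}\,|\widehat D^{1/2}u^\eta|.\tag{A11}$$

*Step 4: hedging.* On $\mathcal A$, choose $\eta$ with $\eta\beta^Tw^0\ge0$. If $\ell_\eta(w^0)\ge0$, put $w:=w^0$. Otherwise, put

$$w:=w^0+\frac{|\ell_\eta(w^0)|}{\ell_\eta(u^\eta)}\,u^\eta.$$

In the second case, $\ell_\eta(w)=0$ and $|\ell_\eta(w^0)|\le\sqrt{S(w^0)}$. In both cases, $\mathbf 1^Tw\ge1$, and $\bar w:=w/\mathbf 1^Tw$ is an element of $\mathcal V$ satisfying

$$\sigma_M|\beta^T\bar w|\le\rho,\qquad|\widehat D^{1/2}\bar w|\le\sqrt{\check S(w^0)}+c^{-\varepsilon/3}\sqrt{S(w^0)}.$$

Hence, on $\mathcal A$,

$$\min_{\mathcal V}S\le\rho^2+4\check S(w^0)+4c^{-2\varepsilon/3}S(w^0).$$

Outside $\mathcal A$, use $\min_{\mathcal V}S\le S(w^0)$. By (A9) and the Cauchy–Schwarz inequality,

$$E\min_{\mathcal V}S/S_+^*\le R+O(1)+O(c^{1-2\varepsilon/3})+O(ct^{-5/2})=(1+o(1))R.$$

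Combining this with (A8) and letting $\varepsilon\to0$ proves the theorem. $\square$

**Proof of Theorem 3.** Take $\alpha=0$, $\mu_M=0$ and $\sigma_i=\sigma_M=1$, and write $\tau:=\tau_\gamma$. In this proof, hats denote the plug-in estimates. By regression equivariance, $\zeta:=\widehat\beta-\beta$ and $\widehat D$ are functions of the index returns and the errors alone.

*Step 1: two properties of the estimators.* We claim that, in probability,

(i) $\max_i|\widehat\sigma_i-1|\to0$;

(ii) the empirical distribution of $\sqrt{n/\tau}\,\zeta_i$, over any deterministic set of indices whose size tends to infinity, converges weakly to $\mathcal N(0,1)$.

For $\gamma=0$, both follow from normal regression theory and Lemma A1. Let $\gamma>0$, and consider one asset with true coefficients zero. The expectation of (6) is

$$\frac{\sigma^{1/(\gamma+1)}}{\sqrt V}\exp\Big(-\frac{\gamma\alpha^2}{2V}\Big),\qquad V:=\sigma^2+\gamma(1+\beta^2).$$

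It has a unique maximum at $(0,0,1)$ and vanishes at infinity.

By the Vapnik–Chervonenkis inequality, the empirical probabilities of all planar strips are within any fixed tolerance of their true values, except with probability exponentially small in $n$. For a small tolerance, this implies $\widetilde\sigma_i\in[1/2,3/2]$. It also implies that (6) is uniformly close to its expectation on $\{\sigma\ge1/4\}$, because the exponential in (6) is a mixture of indicators of strips.

The estimator therefore lies in any fixed neighborhood of $(0,0,1)$, except with exponentially small probability. Since $\ln N=o(n)$, a union bound gives (i).

With probability tending to one, the estimator is an interior solution of the estimating equations. The usual expansion of a consistent smooth Z-estimator ([14], Theorem 5.41; see also [2], Theorems 2 and 3) gives

$$\sqrt n\,\zeta_i=\frac{(\gamma+1)^{3/2}}{\sqrt n}\sum_jX_{Mj}Z_{ij}e^{-\gamma Z_{ij}^2/2}+o_P(1).$$

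Hence $\sqrt{n/\tau}\,(\zeta_1,\zeta_2)\to\mathcal N(0,I_2)$ in distribution. Exchangeability and Chebyshev's inequality give (ii).

*Step 2: part (a).* Let $\beta=\bar\beta\mathbf 1+\delta$, with $\delta$ uniform on the sphere $|\delta|^2=x:=\tau c$ in $\mathbf 1^\perp$, independently of the index and the errors. Put

$$w_0:=\frac{\widehat D^{-1}\mathbf 1}{\mathbf 1^T\widehat D^{-1}\mathbf 1},\qquad y:=\widehat\beta-(w_0^T\widehat\beta)\mathbf 1,\qquad h:=\frac{\widehat D^{-1}y}{\widehat\sigma_M^{-2}+y^T\widehat D^{-1}y}.$$

These vectors do not depend on $\bar\beta$, and $\mathbf 1^Th=0$. The plug-in portfolio is $w_0-(w_0^T\widehat\beta)h$.

Let $\bar\beta\to\infty$ and recall that $S^*=1/N+\bar\beta^2/(1+x)$. By Fatou's lemma, the worst-case expected variance ratio is at least

$$(1+x)\,E(1-\delta^Th)^2.\tag{A12}$$

Let $\zeta^\perp$ be the projection of $\zeta$ on $\mathbf 1^\perp$. By (i), both $y$ and $\widehat D^{-1}y$ are within $o_P(1)|\delta+\zeta^\perp|$ of $\delta+\zeta^\perp$. The uniform direction of $\delta$ gives $\delta^T\zeta^\perp=o_P(1)|\delta||\zeta^\perp|$. Therefore

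$$\delta^Th\le\frac{x}{x+|\zeta^\perp|^2}+o_P(1).$$

The variance is lower semicontinuous under weak convergence, so (ii) gives $|\zeta^\perp|^2\ge(1-o_P(1))x$. Thus $\delta^Th\le1/2+o_P(1)$, and (A12) proves (a).

*Step 3: part (b).* Take $\beta_i=0$ for $i\le N/2$ and $\beta_i=\sqrt{\tau/n}$ otherwise. Then $S_+^*\le3/N$. By (ii), the empirical distribution functions of $\sqrt{n/\tau}\,\widehat\beta_i$ in the two halves converge uniformly to those of $\mathcal N(0,1)$ and $\mathcal N(1,1)$. The following statements hold with probability tending to one.

At least $N/4$ estimated betas are positive, and at least $N/4$ are negative. A mixture of the equally weighted portfolios on these two sets has $\widehat\beta^Tw=0$ and $|w|^2\le4/N$. By (i), the plug-in portfolio then satisfies $|\widehat w|^2\le5/N$.

The set $J:=\{i:\widehat\sigma_i^2\widehat w_i\ge1/(3N)\}$ carries total weight at least $1/2$. The Cauchy–Schwarz inequality gives $|J|\ge N/20$.

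By the Kuhn–Tucker conditions, $\widehat\sigma_i^2\widehat w_i$ is a monotone function of $\widehat\beta_i$. So $J$ consists of the assets whose estimated betas lie in a half-line. By the convergence of the two distribution functions, $J$ contains at least $\kappa_1N$ assets from the second half, for an absolute constant $\kappa_1>0$.

Each of these assets has weight at least $1/(4N)$. Hence $\beta^T\widehat w\ge\kappa_1\sqrt{\tau/n}/4$, and

$$S(\widehat w)/S_+^*\ge\kappa_1^2\,\tau c/48.$$

Taking expectations proves (b). $\square$

## References

1. Sharpe, W.F. A simplified model for portfolio analysis. *Manag. Sci.* **1963**, *9*, 277–293.
2. Toma, A.; Fulga, C. Robust estimation for the single index model using pseudodistances. *Entropy* **2018**, *20*, 374.
3. Frahm, G.; Memmel, C. Dominating estimators for minimum-variance portfolios. *J. Econom.* **2010**, *159*, 289–302.
4. Goldberg, L.R.; Papanicolaou, A.; Shkolnik, A. The dispersion bias. *SIAM J. Financ. Math.* **2022**, *13*, 521–550.
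5. Vasicek, O.A. A note on using cross-sectional information in Bayesian estimation of security betas. *J. Finance* **1973**, *28*, 1233–1239.
6. Donoho, D.L.; Ghorbani, B. Optimal covariance estimation for condition number loss in the spiked model. *arXiv* **2018**, arXiv:1810.07403.
7. Ding, Y.; Li, Y.; Zheng, X. High dimensional minimum variance portfolio estimation under statistical factor models. *J. Econom.* **2021**, *222*, 502–515.
8. Clarke, R.; de Silva, H.; Thorley, S. Minimum-variance portfolio composition. *J. Portf. Manag.* **2011**, *37*, 31–45.
9. Kercheval, A.; Sowunmi, O. The long-only minimum variance portfolio in a one-factor market: Theory and asymptotics. *arXiv* **2026**, arXiv:2604.09986.
10. Jagannathan, R.; Ma, T. Risk reduction in large portfolios: Why imposing the wrong constraints helps. *J. Finance* **2003**, *58*, 1651–1683.
11. Fan, J.; Zhang, J.; Yu, K. Vast portfolio selection with gross-exposure constraints. *J. Am. Stat. Assoc.* **2012**, *107*, 592–606.
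12. Broniatowski, M.; Vajda, I. Several applications of divergence criteria in continuous families. *Kybernetika* **2012**, *48*, 600–636.
13. Amos, D.E. Computation of modified Bessel functions and their ratios. *Math. Comput.* **1974**, *28*, 239–251.
14. Van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, UK, 1998.
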